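\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathbf X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Minimax Accuracy of Logarithmic Quantile Estimation for Rank Statistics of Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denker and Tabacu proposed logarithmic quantile estimation (LQE) for rank statistics of independent, not identically distributed vectors. We find the minimax rate for estimating the limiting quantiles when the dimensions are bounded, the scores are smooth, the centering is known, and the variance is $\sigma^2a_n^2+O(1)$ with a known regular norming $a_n$. For $a_n=\sqrt n$, no estimator based on $N$ vectors converges uniformly faster than $(\ln N)^{-1/2}$, and LQE attains this rate. For $a_n=n^\gamma$ with $\gamma<1/2$, the rate is $(\ln\ln N)^{-1/2}$, and we find the exact constant. The lower bounds come from a Wilcoxon statistic of independent observations. For $1/4<\gamma<1/2$ the same example refutes the almost sure central limit theorem stated in arXiv:1305.2250. We prove a corrected theorem under a series condition on the variances. This condition is necessary and sufficient for the theorem to hold throughout each of the above classes.
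\end{abstract}

\section{Quantile estimation by logarithmic averages}\label{sec:1}

An almost sure central limit theorem (ASCLT) recovers the limit law of statistics $Y_n=Y_n(\X_1,\dots,\X_n)$ from a single path. It asserts the almost sure convergence of
\begin{equation}\label{eq:G}
\widehat G_N(t)=\frac1{D_N}\sum_{n=1}^N d_n\,\I(Y_n\le t),\qquad D_N=\sum_{n=1}^Nd_n,
\end{equation}
for the weights $d_n=1/n$. Logarithmic quantile estimation (LQE) takes $\hat t_\alpha^{(N)}=\inf\{t:\widehat G_N(t)\ge\alpha\}$ as an estimate of the limiting $\alpha$-quantile. Denker and Tabacu \cite{DT} developed the method for the rank model of Brunner and Denker \cite{BD}. There every vector may have its own distribution, so that resampling is hard to justify. The method converges very slowly. In this note we ask whether another method can do better in that model, and for which variances LQE works at all.

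We recall some earlier work. The ASCLT for partial sums is due to \cite{BRO}, \cite{SCH} and \cite{LP}. Berkes and Cs\'aki \cite{BC} extended it to nonlinear functionals of independent variables, with weights adapted to the speed at which the first observations are forgotten. Counterexamples for partial sums are in \cite{BDM}, and the range of admissible weights is studied in \cite{HOR}. For sums of i.i.d.\ variables the fluctuations of \eqref{eq:G} have order $(\ln N)^{-1/2}$ \cite{CH}. LQE goes back to Thangavelu \cite{THA} and was applied to longitudinal designs in \cite{DT2}. These results concern particular averages and give no bound for other estimators.

On the statistical side, Han and Qian \cite{HQ} give conditions on the heterogeneity under which the bootstrap is valid for weighted $U$-statistics. The variance of a sum of independent variables with arbitrary \emph{unknown} means has no consistent estimator, see \cite{BPS} and \cite[Lemma 6.1]{KBB}. That is the closest lower bound we know, and we borrow its idea that a random observation cannot be told from a deterministic one. It does not apply to LQE, where the null hypothesis specifies the centering for every $n$. For a sum of bounded variables this information determines all the means, and the average variance can then be estimated at the rate $N^{-1/2}$.

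We show that rank statistics behave differently. Suppose that the dimensions are bounded, the scores are smooth and the centering is known for every $n$. If the variance is $\sigma^2n+O(1)$, the minimax rate is $(\ln N)^{-1/2}$. Thus neither the bootstrap, nor permutations, nor other weights improve the worst-case rate of LQE. If the variance is $\sigma^2n^{2\gamma}+O(1)$ with $\gamma<1/2$, then in the worst case the whole sample is worth asymptotically
\[
\frac{\ln\ln N}{\ln(1/(2\gamma))}
\]
independent draws from the limit law. In this range logarithmic averages can diverge, and Theorem 2.1 of \cite{DT} needs an additional hypothesis, for which we find the sharp form. All references to statements in \cite{DT} are to the arXiv version.

Section \ref{sec:2} contains the model and the theorems. In Section \ref{sec:3} we construct the three-sample example behind all the negative results. Section \ref{sec:4} examines the logarithmic averages and the type I error in this example. The lemmas needed for the positive results are proved in Section \ref{sec:5}.

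\section{Optimal rates and almost sure convergence for rank statistics}\label{sec:2}

We use the model of \cite{DT}. The vectors $\X_i=(X_{i1},\dots,X_{im_i})$, $i\ge1$, are independent and have continuous marginals $F_{ij}$. The coordinates of a vector may be dependent. The regression constants satisfy $|\lambda_{ij}^{(n)}|\le1$, and the score function $J$ has a bounded second derivative on $(0,1)$. Put $\nu_n=\sum_{i\le n}m_i$, $V_n=\sum_{i\le n}m_i^2$ and
\[
H_n=\frac1{\nu_n}\sum_{i=1}^n\sum_{j=1}^{m_i}F_{ij},\qquad
F_n=\frac1{\nu_n}\sum_{i=1}^n\sum_{j=1}^{m_i}\lambda_{ij}^{(n)}F_{ij}.
\]
Replacing $F_{ij}(x)$ by $\I(X_{ij}\le x)$ gives $\widehat H_n$ and $\widehat F_n$. The rank statistic, its centering and its linear part are
\begin{gather*}
L_n=\int J\Big(\frac{\nu_n}{\nu_n+1}\widehat H_n\Big)d\widehat F_n,\qquad
\mu_n=\int J(H_n)\,dF_n,\\
B_n=\int J(H_n)\,d(\widehat F_n-F_n)+\int J'(H_n)(\widehat H_n-H_n)\,dF_n .
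\end{gather*}
We write $T_n=L_n-\mu_n$ and $\sigma_n^2=\nu_n^2\Var B_n$.

A \emph{norming} is a function $a$ on $[1,\infty)$ such that $a(1)=1$ and, for some $\gamma\in(0,1/2]$,
\begin{equation}\label{eq:a}
(y/x)^\gamma\le a(y)/a(x)\le (y/x)^{1/2}\qquad(1\le x\le y).
\end{equation}
We write $a_n=a(n)$. Fix a norming and a constant $\Lambda\ge200$. Let $\cP$ be the class of models in which $m_i$, $|J|$, $|J'|$ and $|J''|$ are at most $\Lambda$ and
\begin{equation}\label{eq:class}
|\sigma_n^2-\sigma^2a_n^2|\le\Lambda\quad(n\ge1)\qquad\text{for some }\sigma\in[1/\Lambda,\Lambda].
\end{equation}
This is a uniform version of the variance assumption in Corollary 2.3 of \cite{DT}. In each such model $Y_n=\nu_nT_n/a_n$ is asymptotically $\mathcal N(0,\sigma^2)$, by \cite{BD} or by Lemma \ref{lem:lin} below. The quantity to be estimated is
\[
t_\alpha=\sigma\Phi^{-1}(\alpha).
\]
An estimator may be randomized. It may use $\X_1,\dots,\X_N$, the norming, the scores, the regression constants and all the $\mu_n$.

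Let $\cW\subset\cP$ consist of the models in which all $X_{ij}$ are independent and
\[
m_i=3,\qquad J(t)=t,\qquad \lambda^{(n)}_{ij}=\I(j=1),\qquad \mu_n=1/6\quad(n\ge1).
\]
Here $L_n$ is the Wilcoxon statistic of the first sample against the other two. The condition $\mu_n=1/6$ is the null hypothesis that the relative effect equals $1/2$.

The rates are expressed by
\begin{equation}\label{eq:grid}
\begin{gathered}
x_0=1,\qquad a(x_{k+1})^2=4x_k,\qquad K_N=\max\{k:x_k\le N\},\\
h(x)=\ln\big(4x/a(x)^2\big).
\end{gathered}
\end{equation}
By \eqref{eq:a}, $x_{k+1}\ge4x_k$, and $h$ is nondecreasing with $h\ge\ln4$. Moreover $h(x_k)=\ln(x_k/x_{k-1})$ for $k\ge1$.

\begin{theorem}\label{thm:minimax}
Let $\alpha\in(0,1)$, $\alpha\ne1/2$.

(a) For all estimators $\tilde t_N$ and all $u>0$,
\[
\liminf_{N\to\infty}\ \sup_{\cW}P\Big(\sqrt{2K_N}\,\Big|\frac{\tilde t_N}{t_\alpha}-1\Big|>u\Big)\ge2(1-\Phi(u)).
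\]

(b) Use the weights $d_n=1/(nh(n))$ in \eqref{eq:G}. There is a constant $C$ such that for all $N$ and $0<u\le\sqrt{K_N}$,
\[
\sup_{\cP}P\big(\sqrt{K_N}\,|\hat t^{(N)}_\alpha-t_\alpha|>u\big)\le Cu^{-2}.
\]

(c) If $a_n^2=o(n)$, there are estimators $\tilde t_N$ based on $Y_1,\dots,Y_N$ such that for all $u>0$,
\[
\lim_{N\to\infty}\ \sup_{\cP}P\Big(\sqrt{2K_N}\,\Big|\frac{\tilde t_N}{t_\alpha}-1\Big|>u\Big)=2(1-\Phi(u)).
\]
\end{theorem}

\begin{remark}
The bound in (a) and (c) is the one for estimating $\sigma$ from $K_N$ independent $\mathcal N(0,\sigma^2)$ variables.

If $a_n=\sqrt n$, then $K_N=\lfloor\log_4N\rfloor$ and $h$ is constant. The estimator in (b) is then ordinary LQE, which therefore has the minimax rate $(\ln N)^{-1/2}$. We do not determine the constant in this case.

If $a(x)=x^\gamma$ with $\gamma<1/2$, then
\begin{equation}\label{eq:power}
\ln x_k=\frac{(2\gamma)^{-k}-1}{1-2\gamma}\,\ln4,\qquad K_N\sim\frac{\ln\ln N}{\ln(1/(2\gamma))}.
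\end{equation}
The lower bound uses marginals that change with $i$. It makes no claim about identically distributed vectors.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) We use the following case of the local asymptotic minimax theorem \cite[Theorem 8.11]{VDV}. If $\tilde s_K$ are estimators based on $K$ independent $\mathcal N(0,s^2)$ variables, then for $s_0,u'>0$,
\begin{equation}\label{eq:lam}
\sup_{R>0}\liminf_{K\to\infty}\sup_{|s-s_0|\le R/\sqrt K}P_s\big(\sqrt{2K}\,|\tilde s_K-s|>u's_0\big)\ge2(1-\Phi(u')).
\end{equation}
Randomized estimators are covered, since adjoining independent uniform variables to the observations does not change the Fisher information.

Pass to a subsequence of $N$ along which the lower limit in (a) is attained and $K_N$ is strictly increasing. Fix $\epsilon>0$ and $s_0>0$ with $s_0^2\in(2/3,1)$ irrational. Lemma \ref{lem:gauss} turns $K=K_N+1$ independent $\mathcal N(0,s^2)$ variables into an artificial sample of $N$ vectors, without using $s$. For $s$ near $s_0$, the law of this sample is within $\epsilon$ in total variation of a mixture of models in $\cW$ with $\sigma=s/162$.

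Apply $\tilde t_N$ to the artificial sample and put $\tilde s_K=162\,\tilde t_N/\Phi^{-1}(\alpha)$. Then $\tilde s_K/s=\tilde t_N/t_\alpha$. For $u'>u$, fixed $R$ and large $N$, the event in \eqref{eq:lam} implies the event in (a). A probability under the mixture is at most the supremum over its components. Hence the lower limit in (a) is at least $2(1-\Phi(u'))-\epsilon$. Let $\epsilon\downarrow0$ and $u'\downarrow u$.

(b) Let $\eta=u/\sqrt{K_N}\le1$. If $|\hat t^{(N)}_\alpha-t_\alpha|>\eta$, then $\widehat G_N(t_\alpha+\eta)<\alpha$ or $\widehat G_N(t_\alpha-\eta)\ge\alpha$. Also $|\Phi((t_\alpha\pm\eta)/\sigma)-\alpha|\ge c\eta$ with $c=c(\alpha,\Lambda)>0$. Lemma \ref{lem:weights} and Chebyshev's inequality give the assertion.

(c) Take $\tilde t_N=\hat\sigma_N\Phi^{-1}(\alpha)$ with $\hat\sigma_N$ from Lemma \ref{lem:efficient}.
\end{proof}

We return to the weights $1/n$. Put $Z_n=\nu_nT_n/\sigma_n$, and $Z_n=0$ if $\sigma_n=0$. The ASCLT is the assertion that almost surely
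\begin{equation}\label{eq:asclt}
\lim_{N\to\infty}\frac1{\ln N}\sum_{n=1}^N\frac1n\I(Z_n\le t)=\Phi(t)\qquad\text{for all }t.
\end{equation}
It is governed by the condition
\begin{equation}\label{eq:test}
\sum_{n=2}^\infty\frac1{n\ln n}\exp\Big(-\delta\,\frac{\ln n}{h(n)}\Big)<\infty\qquad\text{for every }\delta>0,
\end{equation}
which has the form of Prokhorov's criterion for the strong law \cite{PRO} in logarithmic time. Part (a) of the next theorem allows unbounded dimensions.

\begin{theorem}\label{thm:asclt}
(a) Suppose that $\max_{i\le n}m_i=o(\sigma_n)$, and that there are positive constants $M,\gamma,C,n_0$ with
\begin{equation}\label{eq:growth}
\sigma_n\ge M(n/k)^\gamma\sigma_k,\qquad V_n\le C\sigma_n^2e^{h(n)}\qquad(n\ge k\ge n_0),
\end{equation}
where $h\ge1$ is any nondecreasing function satisfying \eqref{eq:test}. Then \eqref{eq:asclt} holds almost surely.

(b) Let $a$ be a norming and let $h$ be given by \eqref{eq:grid}. If \eqref{eq:test} holds, every model in $\cP$ satisfies the ASCLT. Otherwise there is a model in $\cW$ for which \eqref{eq:asclt} has probability zero.
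\end{theorem}

\begin{remark}
Write $a_n^2=n^{1-\epsilon_n}$. Condition \eqref{eq:test} holds if $\epsilon_n\ln\ln\ln n\to0$, and it fails if $\liminf\epsilon_n\ln\ln\ln n>0$. To see this, compare with the series $\sum(n\ln n)^{-1}(\ln\ln n)^{-p}$ for $p=2$ and $p=1$. So the variance may fall short of $n$ by any power of $\ln n$, but not by a power of $n$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:asclt}]
By Lemma \ref{lem:lin} and Lindeberg's theorem, $Z_n$ is asymptotically standard normal under the assumptions of (a). By Lemma \ref{lem:strong}, the logarithmic averages of $g(Z_n)$ then tend to $\int g\,d\Phi$ almost surely, for each bounded Lipschitz function $g$. A countable family of such functions determines weak convergence. This proves (a).

In $\cP$ we have $V_n\le\Lambda^2n$ and $\sigma_n\sim\sigma a_n$. Hence (a) gives the first assertion of (b). The second is Lemma \ref{lem:diverge}.
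\end{proof}

Theorem 2.1 of \cite{DT} asserts the ASCLT under the following assumptions. The constants satisfy $\max_{i,j}|\lambda^{(n)}_{ij}|=1$, and the first inequality in \eqref{eq:growth} holds with $n_0=1$. Further, with $\bar m_n=\max_{i\le n}m_i$ and $n_k=\min\{n:\nu_n\ge k^2\}$,
\begin{equation}\label{eq:DTb}
\sum_k\frac{\bar m_{n_k}^2}{\sigma_{n_k}^2}<\infty,\qquad
\frac{\bar m_{n_k}\ln n_k}{\sigma_{n_k}}\to0,\qquad
\sup_k\ \sup_{n_k\le n<n_{k+1}}\frac{\bar m_n}{\bar m_{n_k}}<\infty .
\end{equation}

\begin{corollary}\label{cor:counter}
Let $a(x)=x^\gamma$ with $1/4<\gamma<1/2$. There is a model in $\cW$ which satisfies all these assumptions and for which \eqref{eq:asclt} has probability zero.
\end{corollary}

\begin{proof}
Take the model of Section \ref{sec:3} with $\theta=1$. By Lemma \ref{lem:example}, all $\sigma_n$ are positive and $\sigma_n\asymp n^\gamma$. This gives the growth assumption. Since $m_i=3$ and $\sigma_{n_k}\asymp k^{2\gamma}$, it also gives \eqref{eq:DTb}. Condition \eqref{eq:test} fails because $h(n)\sim(1-2\gamma)\ln n$, so Lemma \ref{lem:diverge} applies.
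\end{proof}

\begin{remark}
The gap in \cite{DT} is in Lemma 5.6, which treats $\nu_nB_n$ as a partial sum of one independent sequence. The summands depend on $n$ through $H_n$ and $F_n$, even when the regression constants are fixed. In the $c$-sample problem of \cite[Section 3]{DT} these two functions do not depend on $n$, so that application is not affected.
\end{remark}

\section{Example: a heterogeneous three-sample problem}\label{sec:3}

The example proceeds in stages. Each stage begins with vectors that we call \emph{signals}. A signal carries a sign, which has no effect on the rank sum when it arrives. Later come \emph{probes}, each of which adds the sum of all signs of the stage to the centered rank sum. The null hypothesis therefore constrains only the mean of this sum. We can then conceal how many of the signs are random, so that the whole stage yields a single informative number.

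\medskip\noindent\emph{The signals.} For $k\ge1$, the signals of stage $k$ are the multiples of $3$ in $(x_{k-1},x_k]$. This interval has length at least $3x_k/4\ge3$, so their number $r_k$ satisfies $x_k/8\le r_k\le x_k$.

\medskip\noindent\emph{The probes.} Their numbers must be chosen to give \eqref{eq:class}. Put $A(x)=xa(x)$ and $c_k=A(x_k)$, so that $c_{k+1}\ge4c_k$. Let
\[
w_k(u)=\begin{cases}0,&0\le u\le c_k,\\ 2(u-c_k)^2,&c_k\le u\le2c_k,\\ u^2-2c_k^2,&u\ge2c_k,\end{cases}
\qquad g_k=\sqrt{w_k-w_{k+1}} .
\]
Since $w_k'(u)=\min\{4(u-c_k)_+,2u\}$, the function $g_k$ is nondecreasing. It vanishes up to $c_k$ and is constant from $2c_{k+1}$ on. On the intervals $[c_k,2c_k]$, $[2c_k,c_{k+1}]$ and $[c_{k+1},2c_{k+1}]$ its derivative is $\sqrt2$, $u/g_k(u)$ and $(2c_{k+1}-u)/g_k(u)$, respectively. As $g_k(u)\ge u/\sqrt2$ on the middle interval, $g_k'\le\sqrt2$ throughout. Define
\[
\beta_k(x)=\frac{g_k(A(x))}{54\sqrt{r_k}}\quad(x\ge1),\qquad\beta_k(x)=0\quad(x<1).
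\]
By telescoping,
\begin{equation}\label{eq:tele}
\sum_{k\ge1}\beta_k(x)^2r_k=w_1(A(x))/54^2\qquad(x\ge1).
\end{equation}
The function $\beta_k$ vanishes up to $x_k$ and is constant from $2x_{k+1}$ on. For almost all $x\in[1,2x_{k+1}]$, \eqref{eq:a} gives
\[
A'(x)\le\tfrac32a(2x_{k+1})\le\tfrac32\sqrt{8x_k}\le12\sqrt{r_k}.
\]
Hence $\beta_k$ has Lipschitz constant at most $12\sqrt2/54<1/3$. At most two of the $\beta_k$ vary at any point, so $\sum_k\beta_k(n)\le n$.

Call $i$ a probe of stage $k$ if $\lfloor\beta_k(i)\rfloor>\lfloor\beta_k(i-3)\rfloor$ and
\[
i\equiv1\pmod 3\ \text{ for odd }k,\qquad i\equiv2\pmod3\ \text{ for even }k.
\]
Such an index satisfies $x_k<i<2x_{k+1}+3\le x_{k+2}$. Thus no index is used twice, and all signals of a stage precede its probes. In three steps $\lfloor\beta_k\rfloor$ increases by at most one. Hence the number $b_k(n)$ of probes of stage $k$ up to time $n$ satisfies
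\begin{equation}\label{eq:b}
\beta_k(n)-2\le b_k(n)\le\beta_k(n).
\end{equation}

\medskip\noindent\emph{The observations.} Fix $\theta\in[2/3,1]$. Let $v_k=v_k(\theta)$ be the least integer which is at least $\theta r_k$ and has the parity of $r_k$. Partition the signals of stage $k$ in any way into three sets of sizes $v_k$, $(r_k-v_k)/2$ and $(r_k-v_k)/2$. On the first set let the $\varepsilon_i$ be independent fair signs. On the second put $\varepsilon_i=1$, and on the third $\varepsilon_i=-1$. The sum $S_k$ of the signs of stage $k$ is then a sum of $v_k$ fair signs. Let $\varepsilon_1$ be one more fair sign.

Let $k(i)$ be the stage of $i$. We set $k(1)=0$, and $k(i)=-1$ for the remaining unused indices. With independent variables $e_{ij}$, uniform on $(0,1)$ and independent of the signs, put
\[
\X_i=10k(i)\,(1,1,1)+(e_{i1},e_{i2},e_{i3})+
\begin{cases}(2\varepsilon_i,-3,3),&i\text{ a signal},\\ (2\varepsilon_1,-1,1),&i=1,\\ (0,-1,1),&\text{otherwise.}\end{cases}
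\]
All $X_{ij}$ are independent and have densities bounded by one. We take $J(t)=t$ and $\lambda_{ij}^{(n)}=\I(j=1)$.

\begin{lemma}\label{lem:example}
For every choice of the partitions the model belongs to $\cW$, with $\sigma=\sqrt\theta/162$. Moreover
\begin{equation}\label{eq:U}
\nu_nT_n=\frac{U_n}{3n+1},\qquad \nu_nB_n=\frac{U_n}{3n},\qquad U_n=\varepsilon_1+\sum_{k\ge1}b_k(n)S_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_{ij}=\I(X_{j2}<X_{i1})+\I(X_{j3}<X_{i1})-1$. If $k(i)\ne k(j)$, then $\psi_{ij}+\psi_{ji}=0$. Suppose that $k(i)=k(j)$. Then $\psi_{ij}=\varepsilon_i$ if $i$ is a signal and $j$ a probe, or if $i=j=1$. In all other cases $\psi_{ij}=0$. Therefore $\sum_{i,j\le n}\psi_{ij}=U_n$, and the rank sum of the first sample is $n(n+1)/2+n^2+U_n$. This gives
\[
L_n=\frac16+\frac{U_n}{3n(3n+1)}.
\]
Put $\Gamma_n=H_n-F_n$ and $\widehat\Gamma_n=\widehat H_n-\widehat F_n$. Then $\int\widehat\Gamma_n\,d\widehat F_n=(n^2+U_n)/(9n^2)$, and taking expectations yields $\int\Gamma_n\,dF_n=1/9$. Since $\int F_n\,dF_n=1/18$, we obtain $\mu_n=1/6$.

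Integration by parts shows that $\int F_n\,d(\widehat F_n-F_n)+\int(\widehat F_n-F_n)\,dF_n=0$. Each $X_{j2}$ and $X_{j3}$ lies in a fixed open unit interval which misses the support of $F_n$. Hence $\widehat\Gamma_n=\Gamma_n$ on that support, and
\[
B_n=\int\widehat\Gamma_n\,d\widehat F_n-\int\Gamma_n\,dF_n=\frac{U_n}{9n^2}.
\]
This proves \eqref{eq:U}, and so $9n^2\sigma_n^2=1+\sum_kb_k(n)^2v_k$.

We have $0\le v_k-\theta r_k<2$, and $r_k\le n$ whenever $\beta_k(n)>0$. By \eqref{eq:b},
\[
\sum_k\big|b_k(n)^2v_k-\theta\beta_k(n)^2r_k\big|\le\sum_k\big(2\beta_k(n)^2+4\beta_k(n)r_k\big)\le6n^2 .
\]
Also $0\le A(n)^2-w_1(A(n))\le\min\{A(n)^2,2c_1^2\}\le8n^2$. For the last inequality use $a(x_1)=2$ and distinguish $n\le x_1$ from $n>x_1$. Together with \eqref{eq:tele} these bounds give $|\sigma_n^2-\theta a_n^2/162^2|\le1$. Finally $\sqrt\theta/162\ge1/200$.
\end{proof}

Now choose the partitions uniformly at random, independently for different stages. Let $\bar P_{\theta,N}$ be the resulting law of $(\X_1,\dots,\X_N)$. It is a mixture of models in $\cW$ that have the same $\sigma$.

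\begin{lemma}\label{lem:gauss}
Let $\theta_0\in(2/3,1)$ be irrational and let $\epsilon>0$. There are a neighbourhood $\Theta$ of $\theta_0$ and Markov kernels $\Psi_N$, not depending on $\theta$, with the following property. For all $N$ and $\theta\in\Theta$, the image of $\mathcal N(0,\theta)^{\otimes(K_N+1)}$ under $\Psi_N$ is within $\epsilon$ of $\bar P_{\theta,N}$ in total variation.
\end{lemma}

\begin{proof}
Only signals of stages $k\le K_N+1$ occur up to time $N$. Under the mixture the stages are independent, and the signs of each stage are exchangeable. Given $S_k$, they are therefore uniformly distributed over the sign vectors with sum $S_k$. So $\bar P_{\theta,N}$ can be simulated from $S_1,\dots,S_{K_N+1}$ without knowing $\theta$.

Let $\zeta_k$ be independent $\mathcal N(0,\theta)$ variables. Let $S_k^*$ be the integer of the parity of $r_k$ nearest to $\sqrt{r_k}\,\zeta_k$. Both $S_k$ and $S_k^*$ give each integer $j$ of this parity the probability
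\[
\frac{2}{\sqrt{2\pi\theta r_k}}\exp\Big(-\frac{j^2}{2\theta r_k}\Big)+O(1/r_k),
\]
uniformly in $j$ and $\theta$. For $S_k$ this follows from the de Moivre--Laplace local limit theorem with remainder \cite[Chapter VII]{PET} and from $|v_k-\theta r_k|<2$. For $S_k^*$ it holds because the density of $\sqrt{r_k}\,\zeta_k$ has derivative $O(1/r_k)$. Sum over $|j|\le r_k^{2/3}$ and use Chebyshev's inequality for the other $j$. It follows that the laws of $S_k$ and $S_k^*$ have total variation distance at most $Cr_k^{-1/3}$.

Since $r_k\ge4^k/8$, we may choose $k_0$ with $\sum_{k>k_0}Cr_k^{-1/3}<\epsilon$. As $\theta_0$ is irrational, $v_1(\theta),\dots,v_{k_0}(\theta)$ are constant on a neighbourhood $\Theta$ of $\theta_0$. The kernel draws $S_k$ for $k\le k_0$ from its law under $\theta_0$. For $k>k_0$ it uses $S_k^*$, truncated to $[-r_k,r_k]$. It then simulates the sample from these sums.
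\end{proof}

\section{Logarithmic averages and type I error in the example}\label{sec:4}

In this section $\theta=1$, so all signs are fair, and the weights are $d_n=1/n$. For $y\ge1$, the contribution of the early stages to $U_n$ is
\[
O_n(y)=\varepsilon_1+\sum_{k\ge1:\ x_{k+1}\le y}b_k(n)S_k .
\]
For these stages $b_k(n)\le\beta_k(2y)$. By \eqref{eq:tele}, $EO_n(y)^2\le1+A(2y)^2/54^2\le A(2y)^2$. Hence
\begin{equation}\label{eq:old}
\|O_n(y)\|_2\le\frac{2y}{n}A(n)\qquad(n\ge2y).
\end{equation}

\begin{lemma}\label{lem:diverge}
If \eqref{eq:test} fails, then \eqref{eq:asclt} has probability zero.
\end{lemma}

\begin{proof}
Let the series diverge for $\delta$, and put $t_j=2^j$. Grouping its terms according to $t_{j-1}<\ln n\le t_j$ and using the monotonicity of $h$, we get
\begin{equation}\label{eq:div}
\sum_j\exp\Big(-\frac{\delta t_j}{2h(e^{t_j})}\Big)=\infty .
\end{equation}
Let $\eta=\min\{\delta/4,1/2\}$ and
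\[
\mathcal K_j=\{k\ge1:\ \ln x_{k+1}>t_j,\ \ln x_k<(1+2\eta)t_j\}.
\]
At most one $k\in\mathcal K_j$ has $\ln x_k\le t_j$. For the others, the points $\ln x_k$ are at least $h(e^{t_j})$ apart. Thus $|\mathcal K_j|\le2+2\eta t_j/h(e^{t_j})$.

Let $E_j$ be the event that $S_k\ge0$ for all $k\in\mathcal K_j$. Then $P(E_j)\ge2^{-|\mathcal K_j|}$, and $\sum P(E_j)=\infty$ by \eqref{eq:div}. From $x_{k+1}^{2\gamma}\le4x_k\le x_k^2$ we get $\ln x_{k+1}\le\gamma^{-1}\ln x_k$ for $k\ge1$. Hence $\mathcal K_j$ and $\mathcal K_{j'}$ are disjoint if $|j-j'|\ge1+\log_2(1/\gamma)$. Along a suitable arithmetic progression the $E_j$ are therefore independent and the sum of their probabilities diverges. By the Borel--Cantelli lemma, infinitely many $E_j$ occur almost surely.

Let $g(z)=\min\{\max(-z,0),1\}$ and let $I_j$ be the set of $n$ with $(1+\eta)t_j<\ln n\le(1+2\eta)t_j$. On $E_j$ we have $U_n\ge O_n(e^{t_j})$ for $n\in I_j$. Since $(3n+1)\sigma_n\ge cA(n)$ for some $c>0$, it follows that on $E_j$
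\begin{equation}\label{eq:window}
\frac1{\eta t_j}\sum_{n\in I_j}\frac{g(Z_n)}n\le\frac1{c\eta t_j}\sum_{n\in I_j}\frac{|O_n(e^{t_j})|}{nA(n)} .
\end{equation}
By \eqref{eq:old} the right side has expectation $O(e^{-\eta t_j})$, so it tends to zero almost surely. Hence the left side has lower limit zero almost surely. On the event \eqref{eq:asclt} it would converge to $\int g\,d\Phi>0$.
\end{proof}

For power normings the LQE test, computed from the vectors in their given order, can also have the wrong level.

\begin{lemma}\label{lem:level}
Let $a(x)=x^\gamma$ with $\gamma<1/2$, let $\alpha\in(0,1)$, and let $p$ be an integer with $(2\gamma)^p<\alpha$. Then
\[
\limsup_{N\to\infty}P\big(Y_N>\hat t^{(N)}_{1-\alpha}\big)\ge\frac1{p+1}.
\]
\end{lemma}

\begin{proof}
The variables $\zeta_k=S_k/\sqrt{r_k}$ are independent and asymptotically standard normal. For $n$ in $R_k=[x_k\ln x_k,x_{k+1}]$ we have $U_n=b_k(n)S_k+O_n(x_k)$. From \eqref{eq:old} and $EY_n^2\to\sigma^2$ it follows that
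\begin{equation}\label{eq:frozen}
\max_{n\in R_k}\|Y_n-\sigma\zeta_k\|_2\to0 .
\end{equation}
Take $N=\lceil x_k\ln x_k\rceil$, which lies in $R_k$ for large $k$. By \eqref{eq:power}, the total weight of $R_{k-p},\dots,R_{k-1}$ in $\widehat G_N$ tends to $1-(2\gamma)^p>1-\alpha$.

Fix $\epsilon>0$ and consider the event $\zeta_k>\max(\zeta_{k-p},\dots,\zeta_{k-1})+\epsilon$. By \eqref{eq:frozen} and Markov's inequality, $\widehat G_N(Y_N-\sigma\epsilon/2)>1-\alpha$ on this event, apart from a set of probability $o(1)$. This inequality implies $Y_N>\hat t^{(N)}_{1-\alpha}$. The probability of the event tends to $1/(p+1)$ as $k\to\infty$ and then $\epsilon\to0$.
\end{proof}

For example, let $\gamma=1/3$, a case covered by Corollary \ref{cor:counter}. The one-sided tests of nominal level $10\%$, $5\%$ and $1\%$ then have type I errors whose upper limits are at least $1/7$, $1/9$ and $1/13$.

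\section{Auxiliary results on rank statistics and their averages}\label{sec:5}

It remains to prove the lemmas used for the positive results. As in \cite{BC}, we approximate a statistic by one that ignores the first observations. The inequalities of Berry--Esseen, Efron--Stein, Hoeffding and Rosenthal are used in their standard forms for independent variables. The letters $c,C$ denote positive constants. In Lemma \ref{lem:lin} they depend only on the bounds for $J,J',J''$. In Lemmas \ref{lem:weights} and \ref{lem:efficient} they are uniform over $\cP$.

Parts (a) and (b) of the first lemma are the usual linearization, as in \cite{BD}. We include the proof because we need uniform constants.

\begin{lemma}\label{lem:lin}
(a) $\nu_nB_n=\sum_{i\le n}\xi_{in}$, where $\xi_{in}$ is a centered function of $\X_i$ and $|\xi_{in}|\le Cm_i$.

(b) $E|\nu_n(T_n-B_n)|\le CV_n/\nu_n\le C\max_{i\le n}m_i$.

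(c) $\nu_n^2E\big(T_n-E(T_n\mid\X_{k+1},\dots,\X_n)\big)^2\le CV_k$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
(a) Take
\begin{align*}
\xi_{in}={}&\sum_j\lambda_{ij}^{(n)}\big(J(H_n(X_{ij}))-EJ(H_n(X_{ij}))\big)\\
&+\sum_j\int J'(H_n(x))\big(\I(X_{ij}\le x)-F_{ij}(x)\big)\,dF_n(x),
\end{align*}
and note that $F_n$ has total variation at most one.

(b) By Taylor's formula,
\[
T_n-B_n=\int\varrho_n\,d\widehat F_n+\int J'(H_n)(\widehat H_n-H_n)\,d(\widehat F_n-F_n),
\]
where $|\varrho_n|\le C(\nu_n^{-1}+(\widehat H_n-H_n)^2)$. Conditioning on $\X_i$ gives $E(\widehat H_n-H_n)^2(X_{ij})\le V_n/\nu_n^2$. Since $V_n\ge\nu_n$, the first integral has $L^1$-norm at most $CV_n/\nu_n^2$.

The second integral is a double sum $\nu_n^{-2}\sum_{i,k\le n}\phi_{ik}(\X_i,\X_k)$ with $|\phi_{ik}|\le Cm_im_k$. For $i\ne k$, the term $\phi_{ik}$ has mean zero given either of its arguments. Such terms are therefore orthogonal for different unordered pairs $\{i,k\}$, and their sum has $L^2$-norm at most $CV_n$. The sum of the diagonal terms is bounded by $CV_n$.

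(c) Changing one $X_{ij}$ changes its own score by at most $2\|J\|_\infty$. It changes each other score by at most $\|J'\|_\infty/(\nu_n+1)$. So changing $\X_i$ changes $\nu_nT_n$ by at most $Cm_i$. Apply the Efron--Stein inequality to $\X_1,\dots,\X_k$, given the other vectors.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $d_n=1/(nh(n))$ and $N\ge x_1$. For every model in $\cP$ and every $t$,
\[
E\big(\widehat G_N(t)-\Phi(t/\sigma)\big)^2\le C/K_N .
\]
\end{lemma}

\begin{proof}
Let $I_p$ be the set of integers in $[x_{p-1},x_p)$. On $I_p$ we have $h(x_{p-1})\le h\le h(x_p)$, and
\[
h(x_{p-1})=\ln\frac{a(x_p)^2}{a(x_{p-1})^2}\ge2\gamma\ln\frac{x_p}{x_{p-1}}=2\gamma h(x_p).
\]
Since $\sum_{n\in I_p}1/n=h(x_p)+O(4^{-p})$, it follows that $c\le\sum_{n\in I_p}d_n\le C$. In particular $D_N\ge cK_N$.

By Lemma \ref{lem:lin}(b), $P(|Y_n-\nu_nB_n/a_n|>a_n^{-1/2})\le Ca_n^{-1/2}$. Lemma \ref{lem:lin}(a), the Berry--Esseen inequality and \eqref{eq:class} now give
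\begin{equation}\label{eq:BE}
\sup_t|P(Y_n\le t)-\Phi(t/\sigma)|\le Ca_n^{-1/2}.
\end{equation}
As $\sum d_na_n^{-1/2}<\infty$, the bias of $\widehat G_N(t)$ is at most $C/K_N$.

For $k<n$ the variable $Y_n'=E(Y_n\mid\X_{k+1},\dots,\X_n)$ is independent of $Y_k$. By \eqref{eq:BE} and Lemma \ref{lem:lin}(c), for every $\eta>0$,
\begin{align*}
|\Cov(\I(Y_k\le t),\I(Y_n\le t))|&\le P(|Y_n-t|\le\eta)+P(|Y_n-Y_n'|>\eta)\\
&\le C\big(\eta+a_n^{-1/2}+ka_n^{-2}\eta^{-2}\big).
\end{align*}
Let $k\in I_p$ and $n\in I_q$ with $q\ge p+2$. Then $k/a_n^2\le x_p/(4x_{q-2})\le4^{p+1-q}$. Taking $\eta=(k/a_n^2)^{1/4}$ bounds the covariance by $C2^{-(q-p)/2}$. For $q=p$ and $q=p+1$ this bound is trivial. Summing over $p,q\le K_N+1$ gives $\Var\widehat G_N(t)\le CK_N/D_N^2\le C/K_N$.
\end{proof}

The next estimator averages $Y_n^2$ over a sparse set of sample sizes. For partial sums, estimation of the scale by logarithmic averages of moments appears in \cite{PS}.

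\begin{lemma}\label{lem:efficient}
If $a_n^2=o(n)$, there are estimators $\hat\sigma_N$ based on $Y_1,\dots,Y_N$ such that $\sqrt{2K_N}\,(\hat\sigma_N/\sigma-1)$ converges in law to $\mathcal N(0,1)$, uniformly over $\cP$.
\end{lemma}

\begin{proof}
We first choose the sample sizes. Extend $a$ by $a(x)=\sqrt x$ on $(0,1)$. For $\omega\ge4$ put $\tau_\omega(x)=a(x)^2/\omega$. Let $\kappa(N,\omega)$ be the number of $j\ge1$ for which the iterate $\tau_\omega^j(N)$ is at least one. Since $\tau_4(x_k)=x_{k-1}$, we have $\kappa(N,\omega)\le\kappa(N,4)=K_N$.

By \eqref{eq:a}, $\tau_4(sx)\ge s\tau_4(x)$ for $0<s\le1$. Induction on $p$ gives $\tau_\omega^p\ge(4/\omega)^p\tau_4^p$. The assumption implies $x_k/x_{k-1}\to\infty$. So for fixed $p,\omega$ and all large $k$,
\[
\tau_\omega^p(x_k)\ge(4/\omega)^px_{k-p}\ge x_{k-p-1}.
\]
Hence $\kappa(N,\omega)\ge pK_N/(p+1)-O(1)$, and $\kappa(N,\omega)\sim K_N$ for each fixed $\omega$. Choose $\omega=\omega_N\to\infty$ so slowly that $\kappa=\kappa(N,\omega_N)\sim K_N$.

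For $1\le j\le\kappa$ put $y_j=\tau_\omega^{\kappa+1-j}(N)$ and $n_j=\lfloor y_j\rfloor$, and put $n_0=0$. For $j\ge2$ we have $y_j\ge a(y_j)^2=\omega y_{j-1}$ and $a_{n_j}^2\ge a(y_j)^2/2$. Consequently
\begin{equation}\label{eq:sparse}
a_{n_j}^2\ge\omega^{j-1}/2,\qquad n_{j-1}/a_{n_l}^2\le2\omega^{-(l-j+1)}\qquad(1\le j\le l\le\kappa).
\end{equation}
Define $\hat\sigma_N^2=\kappa^{-1}\sum_{j\le\kappa}Y_{n_j}^2$. To obtain uniformity we let the model vary with $N$.

Let $W_j=a_{n_j}^{-1}\sum_{i\le n_j}\xi_{in_j}$. By Lemma \ref{lem:lin}(b) and the Cauchy--Schwarz inequality, $E|Y_{n_j}^2-W_j^2|^{1/2}\le Ca_{n_j}^{-1/2}$. Hence
\[
\sum_j|Y_{n_j}^2-W_j^2|\le\Big(\sum_j|Y_{n_j}^2-W_j^2|^{1/2}\Big)^2=O_P(1).
\]
By \eqref{eq:class} and \eqref{eq:sparse}, also $\sum_j|EW_j^2-\sigma^2|=O(1)$.

Split $W_j=\Pi_j+Q_j$, where $\Pi_j$ contains the terms with $i\le n_{j-1}$. Then $E\Pi_j^2\le C/\omega$. The products $\Pi_jQ_j$ are centered and orthogonal, so $E(\sum_j\Pi_jQ_j)^2\le C\kappa/\omega$.

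For $j\le l$, let $\Pi_{jl}$ be the part of $\Pi_l$ with $i\le n_{j-1}$. The rest of $\Pi_l$ is centered and independent of $(\Pi_j,\Pi_{jl})$. By Rosenthal's inequality and \eqref{eq:sparse},
\[
|\Cov(\Pi_j^2,\Pi_l^2)|=|\Cov(\Pi_j^2,\Pi_{jl}^2)|\le\|\Pi_j\|_4^2\,\|\Pi_{jl}\|_4^2\le C\omega^{-(l-j+2)} .
\]
Thus $\Var\sum_j\Pi_j^2=o(\kappa)$. Altogether
\[
\sqrt\kappa\,(\hat\sigma_N^2-\sigma^2)=\frac1{\sqrt\kappa}\sum_{j=1}^\kappa(Q_j^2-EQ_j^2)+o_P(1).
\]
The $Q_j$ are independent. Each is a sum of independent centered terms bounded by $C/a_{n_j}$, and $EQ_j^2=\sigma^2+O(\omega^{-1}+a_{n_j}^{-2})$. It follows that $EQ_j^8\le C$, and that the fourth cumulant of $Q_j$ is $O(a_{n_j}^{-2})$. Hence $\Var Q_j^2=2\sigma^4+O(\omega^{-1}+a_{n_j}^{-2})$. By Lyapunov's theorem, $\sqrt\kappa\,(\hat\sigma_N^2/\sigma^2-1)$ converges in law to $\mathcal N(0,2)$. The delta method completes the proof.
\end{proof}

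\begin{lemma}\label{lem:strong}
Under the assumptions of Theorem \ref{thm:asclt}(a), every bounded Lipschitz function $g$ satisfies
\[
\Delta_N=\frac1{\ln N}\sum_{n\le N}\frac{g(Z_n)-Eg(Z_n)}n\longrightarrow0\qquad\text{a.s.}
\]
\end{lemma}

\begin{proof}
We may assume that $\gamma\le1$ and that $Z_n=0$ for $n<n_0$. By \eqref{eq:growth},
\[
V_k/\sigma_n^2\le Ce^{h(n)}(k/n)^{2\gamma}\qquad(n_0\le k\le n).
\]
After enlarging $C$ this also holds for $1\le k<n_0\le n$.

Fix a real number $N\ge e$ and put $w=(h(N)+\sqrt{\ln N})/\gamma\ge1$. For $n\le N$, let $Z_n'$ be the conditional expectation of $Z_n$ given the $\X_i$ with $ne^{-w}<i\le n$. By Lemma \ref{lem:lin}(c), $\|Z_n-Z_n'\|_2\le Ce^{-\sqrt{\ln N}}$. Let $\Delta_N'$ be formed from the $Z_n'$ as $\Delta_N$ is from the $Z_n$. Then $E|\Delta_N-\Delta_N'|\le Ce^{-\sqrt{\ln N}}$.

Divide the sum in $\Delta_N'$ into the blocks $e^{pw}\le n<e^{(p+1)w}$, $p\ge0$. There are at most $1+w^{-1}\ln N$ blocks, and each block sum is centered and bounded by $Cw$. The $p$-th block sum depends only on the $\X_i$ with $e^{(p-1)w}<i<e^{(p+1)w}$. So the even block sums are independent, and so are the odd ones. For $\epsilon>0$, Hoeffding's inequality gives $P(|\Delta_N'|>\epsilon)\le C\exp(-cw^{-1}\ln N)$ with $c=c(\epsilon)$. (If $w>\ln N$, the bound is trivial.) Hence
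\begin{equation}\label{eq:tail}
P(|\Delta_N|>2\epsilon)\le Ce^{-c\sqrt{\ln N}}+C\exp\big(-c\ln N/h(N)\big).
\end{equation}

Let $\rho>1$ and $N_j=\exp(\rho^j)$. For $N_j\le n<N_{j+1}$ we have $\ln n/h(n)\le\rho\ln N_j/h(N_j)$. The sum of $1/(n\ln n)$ over this range tends to $\ln\rho$. Thus \eqref{eq:test} with $\delta=c/\rho$ shows that the right side of \eqref{eq:tail} is summable along $(N_j)$. By the Borel--Cantelli lemma, $\Delta_{N_j}\to0$ almost surely.

For $N_j\le N<N_{j+1}$ we have $|\Delta_N|\le|\Delta_{N_j}|+2\|g\|_\infty(\rho-1)+o(1)$. Let $\rho$ decrease to one along a sequence.
\end{proof}

\end{document}
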